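# Sorting with Teams and Many Types of Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assignment of heterogeneous workers to teams at heterogeneous firms when problems come in $r$ types and a team succeeds if any member does. For smooth technologies, we give an explicit condition on team size under which every optimal assignment equalizes expected losses exactly, on each type of problem, across all teams without an extreme worker or firm. The condition requires enough workers throughout a central range of abilities and few extreme agents. It requires no monotonicity of densities. Suppose that a problem of type $k$ takes $k$ steps and that the ability density on $[0,1]$ is bounded above and below. Then the team size needed to equalize losses across all firms is, up to constant factors, $r^2$ times one plus the range of log productivity. When this threshold is met, wages and firm values have closed forms. The constants are large, so the results concern large teams.

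**JEL-Codes:** J01, J31, C78.

## 1 Introduction

Can a firm with finitely many employees obtain exactly the mix of skills it wants? Can all firms do so at once, with every worker employed? How large must teams be for this to happen, and which wages support the outcome? We study these questions when coworkers are substitutes and problems differ in type.

Our starting point is Boerma, Tsyvinski and Zimin (2025), henceforth BTZ. In their model a team fails only if all its members fail. Optimal sorting equalizes expected losses on a set of teams, which they call mixed, and sorts the remaining agents countermonotonically. Their construction uses two features. Team quality depends on a single sum, and log types have monotone densities.

The first feature is lost once problems differ in difficulty. Two average workers may do as well as a strong and a weak worker on easy problems, yet fall behind on hard ones. With $r$ types of problems, mixing requires $r$ equations to hold in each team while the market clears at every ability. We show that mixing survives without either feature, and we determine how large teams must be.

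First, we prove a feasibility theorem (Theorem 1). It splits a population into teams that meet finitely many smooth skill totals exactly. The totals may differ across firms, and each position may have its own distribution. The bound on team size is explicit and is linear in one measure of the complexity of the skills.

Second, under an explicit inequality on the primitives, every optimal assignment is mixed on all teams without an extreme member (Theorem 2). If abilities are bounded with positive density, the share of mixed teams tends to one as teams grow, for every distribution of firms.

Third, the bound has the right order (Theorem 3). Let a problem of type $k$ take $k$ steps, and let the ability density be bounded above and below. All teams can be mixed precisely when their size is at least of order $r^2$ times one plus the range of log productivity. For $\mathrm{Beta}(\alpha,\beta)$ abilities with $\max(\alpha,\beta)\ge1$, the sharp power of $r$ is $2\max(\alpha,\beta)$. We also obtain sharp orders for analytic technologies and for multidimensional abilities, under density bounds.

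We do not solve the model for small teams, and we do not describe the teams that contain extreme agents. With one type of problem and monotone densities, BTZ do both.

**Related Literature.** The work on mixing that BTZ build on concerns one sum. Wang and Wang (2011, 2016) treat monotone densities. The closest precursor of Theorem 1 is Puccetti, Wang and Wang (2013). They show that $m$ variables with a common density of at least $3/m$ on $[0,1]$ can have a constant sum. Mao, Wang and Wang (2019) and Chaudhary and Khandelwal (2026) describe the possible sums of uniform variables. Wang (2015) notes how little is known for vectors. Our skill vectors lie on a curve in $\mathbb R^r$, so for $r\ge2$ they have no density.

Kolotilin and Wolitzky (2026) study firms that hire a continuum of workers. Rosen (1983) and Heckman and Scheinkman (1987) ask when bundled skills have uniform prices. We give conditions under which finite teams reproduce such prices exactly. Problems differ in difficulty as in Garicano (2000), but knowledge is not nested.

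A team whose first $r$ moments equal those of the population is an equal-weight quadrature rule. Bernstein (1937) shows that the smallest rule for the uniform distribution has size of order $r^2$. Kuijlaars (1995), Kane (2015), and Gilboa and Peled (2017) treat other distributions, and Bondarenko, Radchenko and Viazovska (2013) treat spheres. These papers construct one team, whereas an assignment must employ the whole population. For uniform abilities and identical firms, an assignment can be obtained by randomly rotating a spherical design and projecting it on an axis. That argument depends on symmetry, which we do not have. Balanced sampling (Deville and Tillé, 2004) respects the population, but in general meets the equations only approximately.

Our proof borrows several devices. Rounding by strata follows Shmoys and Tardos (1993). Combining sampling inequalities with the Hahn–Banach theorem follows Mhaskar, Narcowich and Ward (2001). Setting aside agents to remove errors resembles the absorbing method of Rödl, Ruciński and Szemerédi (2006). We add a way to spread these agents over abilities without changing their skill totals, and an argument that then clears the market.

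## 2 Model

### 2.1 Environment

**Agents.** Each firm fills $m\ge2$ positions. For each position there is a unit mass of workers, whose ability $a\ge0$ has distribution $F$ and density $f$. There is a unit mass of firms, whose productivity $z\in(0,1]$ has an arbitrary distribution $G$.

**Technology.** A problem has type $k\in\{1,\dots,r\}$ with probability $\rho_k>0$. Given the type, workers fail independently, with probabilities $e^{-\phi_k(a_i)}$. The skills $\phi_k$ are nonnegative, increasing and twice continuously differentiable. The functions $1,\phi_1,\dots,\phi_r$ are linearly independent on $[0,1]$. Output and losses are

$$y=z-\sum_{k=1}^r\rho_k\ell_k,\qquad \ell_k=z\exp\Big(-\sum_{i=1}^m\phi_k(a_i)\Big).\tag{1}$$

Output is submodular in the workers' abilities. The BTZ model has $r=1$ and $\phi_1(a)=a$, with failure probability $x=e^{-a}$.

Our leading example is the *step technology*. Abilities lie in $[0,1]$, a problem of type $k$ has $k$ steps, and a worker completes each step with probability $a$. She makes a Poisson number of attempts with mean $\lambda>0$. Hence $\phi_k(a)=\lambda a^k$.

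**Assignment.** An assignment $\pi$ is a law of $(a_1,\dots,a_m,z)$ with marginals $F,\dots,F,G$.

### 2.2 Assignment Problem

**Primal Problem.** The planner chooses an assignment to minimize $\sum_k\rho_k\int\ell_k\,d\pi$. A solution exists because losses are bounded and continuous and the set of assignments is weakly compact.

**Dual Problem.** Wages $w$ and firm values $v$ minimize $m\int w\,dF+\int v\,dG$ subject to $\sum_iw(a_i)+v(z)\ge y$ on the product of the supports. Primal and dual solutions with equal total output and total payments form a competitive equilibrium.

## 3 Intuition for the Main Result

Suppose that abilities and log productivity are bounded. Jensen's inequality gives, for every assignment,

$$\int\ell_k\,d\pi\ \ge\ \mathcal C_k:=\exp\Big(\int\log z\,dG-m\int\phi_k\,dF\Big).\tag{2}$$

All $r$ bounds are attained if and only if almost every team satisfies

$$\sum_{i=1}^m\phi_k(a_i)=m\int\phi_k\,dF+\log z-\int\log z\,dG,\qquad k=1,\dots,r.\tag{3}$$

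We obtain such teams in three steps.

First, set some workers aside as a reserve. Divide the others into strata by ability, and give each team one worker from each stratum. The resulting error in the total of any skill is at most the variation of that skill across abilities. It does not grow with $m$.

Second, use the reserve to cancel this error and to supply the firm-specific term in (3). The difficulty is that the correction may call for workers of very particular abilities, who are scarce. We therefore hire the reserve in pairs. One member of each pair moves up the ability scale while the other moves down, at speeds that keep all $r$ totals fixed. Stopping at a random time spreads the demand over abilities, so that it has a bounded density.

Third, the reserve workers who are hired need not be those who were set aside. But both groups have the same expected skill totals and obey the same density bound. Given any wage schedule, set aside the most expensive group with these two properties. The teams then cost no more than the population does. Since this holds for every wage schedule, a separating hyperplane argument shows that the market can clear.

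## 4 Main Results

### 4.1 Mixed Assignment

**Definition 1.** A set of teams is *mixed* under $\pi$ if each loss $\ell_k$ is $\pi$-almost everywhere constant on it. An assignment is *fully mixed* if the set of all teams is mixed.

Fix $\bar a\ge1$. Let $V$ be a finite-dimensional space of twice continuously differentiable functions on $[0,\bar a]$ that contains the constants. Write $[\phi]=\int_0^1|\phi'|$. Suppose that $K,B\ge1$ satisfy

$$\int_0^1|\phi''|\le K[\phi],\qquad \int_0^{\bar a}|\phi'|\le B[\phi]\qquad\text{for all }\phi\in V.\tag{4}$$

The constant $K$ measures how quickly combinations of skills can change direction. When $\bar a=1$ we can take $B=1$. With $|H|$ denoting length, the *thickness* of the labor market is

$$\tau=\inf\Big\{F(H):H\subset[0,1],\ |H|=\frac1{64K}\Big\}.$$

It is positive whenever $f>0$ almost everywhere on $[0,1]$.

A *demand of size $T$* is a measurable family of linear functionals $L_z$ on $V$ with $\int L_z\,dG=0$ and $|L_z\phi|\le T[\phi]$. It states how far each firm's skill totals should lie from the average.

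**Theorem 1.** Assume (4), and let $L_z$ be a demand of size $T$. Let $F_1,\dots,F_m$ be distributions on $[0,\bar a]$. Suppose there are numbers $c_i\ge0$ and a Borel set $S\subset[0,1]$, with $|S|\ge1-1/(64K)$, such that $F_i\ge c_i\,\mathrm{Leb}|_S$ and

$$\sum_{i=1}^mc_i\ge250\,K(B+T).\tag{5}$$

Then there is a law with marginals $F_1,\dots,F_m,G$ under which, almost surely,

$$\sum_{i=1}^m\phi(a_i)=\sum_{i=1}^m\int\phi\,dF_i+L_z\phi\qquad\text{for all }\phi\in V.\tag{6}$$

If all $F_i$ equal a distribution $F$ with a density, it suffices that $m\tau\ge4(B+T)$.

For example, take $\bar a=1$ and $T=0$. Suppose a randomly drawn team contains, on average, at least four members from every set of abilities of length $1/(64K)$. Then the population can be split into teams that all have exactly its average of every function in $V$. The proof, in Appendices A.1 to A.3, follows the three steps of Section 3.

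### 4.2 Planning Problem

Now let $V$ be spanned by $1,\phi_1,\dots,\phi_r$. By linear independence there are finite $K$ and $B$ satisfying (4), and a finite $M$ such that

$$\Big|\sum_k\xi_k\Big|\le M\Big[\sum_k\xi_k\phi_k\Big]\qquad\text{for all }\xi\in\mathbb R^r.$$

Fix $0<\underline z\le\bar z\le1$ and put $\Delta=\log(\bar z/\underline z)$. Call a team *ordinary* if all its workers have $a_i\le\bar a$ and its firm has $z\in[\underline z,\bar z]$. In any assignment, the other teams have mass at most

$$\eta=m\,F\big((\bar a,\infty)\big)+1-G\big([\underline z,\bar z]\big).$$

**Theorem 2.** If

$$m(\tau-\eta)\ge4(B+M\Delta),\tag{7}$$

then the ordinary teams are mixed under every optimal assignment. If also $\eta=0$, the optimal assignments are exactly the fully mixed ones.

The proof, in Appendix A.4, applies Theorem 1 to the agents whom an optimal assignment places in ordinary teams. We do not need to know whom the other teams hire, because they reduce thickness by at most $\eta$.

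If abilities are bounded and $\tau>0$, we can let $\Delta$ grow in proportion to $m$. The mixed share then tends to one for every $G$.

In the BTZ model, $K=M=1$ and $B=\bar a$. Let $x$ and $z$ have any Beta distributions, and take $\bar z=1$ and $\bar a=\Delta=m\tau/16$. For large $m$, all but an exponentially small share of teams is mixed. This covers Beta densities that violate the monotonicity assumption of BTZ.

**General Production Functions.** Theorem 1 does not use the form of (1). Let abilities lie in $[0,\bar a]$, and let output be a bounded measurable function of $z$ and the vector $A$ of skill totals. Suppose that at skill prices $p$, firms choose profit-maximizing bundles $A(z)$ from the convex hull of feasible totals, and that these choices clear the markets for skills. If their deviations from the average form a demand of size $T$ with $m\tau\ge4(B+T)$, finite teams deliver every bundle exactly. The assignment is then optimal and is supported by the wage $\sum_kp_k\phi_k(a)$.

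Output may also depend on the whole distribution $\mu=\frac1m\sum_i\delta_{a_i}$ of abilities in a team. For abilities in $[0,1]$, call a bounded measurable technology $Y(\mu,z)$ *analytic* if

$$|Y(\mu,z)-Y(\mu',z)|\le\sup_h\Big|\int h\,d(\mu-\mu')\Big|.$$

Here $h$ ranges over the holomorphic functions on a fixed complex neighborhood of $[0,1]$ that are bounded by a fixed constant. A *divisible allocation* gives each firm a workforce distribution $F_z$, with $\int F_z\,dG=F$.

**Proposition 1.** *Analytic Technologies.* Let $Y$ be analytic, and let every $F_z$ in a divisible allocation have density at least $1/\Lambda$ on $[0,1]$. Then some assignment gives almost every firm an output within $Ce^{-c\sqrt m}$ of $Y(F_z,z)$, where $c,C>0$ do not depend on $m$.

The power $\sqrt m$ is sharp. There is a submodular analytic technology, with uniform abilities and identical firms, for which every assignment falls short of such an allocation by at least $e^{-C\sqrt m}$.

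Ability may also be multidimensional. Write $\|\cdot\|$ for the $L^1$ norm on $[0,1]^d$.

**Proposition 2.** *Multidimensional Ability.* Let $F$ have a density between $1/\Lambda$ and $\Lambda$ on $[0,1]^d$. Let $V$ be a finite-dimensional space of smooth functions that contains the constants and is closed under differentiation. Suppose $\|\partial_s\phi\|\le K\|\phi\|$ for all $\phi\in V$ and all $s$, with $K\ge1$. If $m\ge C(d,\Lambda)K^d$, then under some assignment almost every team satisfies $\sum_i\phi(a_i)=m\int\phi\,dF$ for all $\phi\in V$.

For polynomials of degree at most $r$ in each variable, a team size of order $r^{2d}$ is necessary and sufficient.

The proofs are in Appendices A.6 and A.7.

### 4.3 Dual Problem

**Proposition 3.** *Wages and Firm Values.* Suppose (7) holds with $\eta=0$, and $F$ has support $[0,\bar a]$. With $\mathcal C_k$ as in (2), the dual problem is solved by

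$$w(a)=\sum_k\rho_k\mathcal C_k\,\phi_k(a),\qquad v(z)=z-\sum_k\rho_k\mathcal C_k\Big(1+\log\frac z{\mathcal C_k}\Big).$$

Every continuous solution equals $(w+c,\,v-mc)$ on the supports, for some constant $c$.

*Proof.* We have $\ell_k\ge\mathcal C_k\big(1+\log(\ell_k/\mathcal C_k)\big)$, with equality when $\ell_k=\mathcal C_k$. Summing with weights $\rho_k$ gives the dual constraint. It binds on the support of a fully mixed assignment $\pi$, which exists by Theorem 2. Hence $(w,v)$ is optimal.

Any continuous solution $(\hat w,\hat v)$ also binds on that support, and every ability occurs in it. So $\hat w$ is the upper envelope of the uniformly Lipschitz functions $a\mapsto y(a,a_2,\dots,a_m,z)-\sum_{i\ge2}\hat w(a_i)-\hat v(z)$. At almost every $a$ it follows that $\hat w'(a)=\sum_k\rho_k\mathcal C_k\phi_k'(a)=w'(a)$. The binding constraint then determines $\hat v$. ∎

Each skill thus has a single price $\rho_k\mathcal C_k$, although skills come bundled in indivisible workers. The wage bill of firm $z$ is $\sum_k\rho_k\mathcal C_k\log(z/\mathcal C_k)$, whichever optimal assignment is selected.

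## 5 Quantitative Analysis of Team Size

For the step technology, condition (7) has matching lower bounds. Let $\Delta$ now denote the essential range of $\log z$.

**Theorem 3.** Consider the step technology.

1. Let $1/\Lambda\le f\le\Lambda$ on $[0,1]$ and $\Delta<\infty$. A fully mixed assignment exists if $m\ge C(1+\Delta/\lambda)r^2$. None exists if $m<c(1+\Delta/\lambda)r^2$. The positive constants depend only on $\Lambda$.

2. Let $F$ be $\mathrm{Beta}(\alpha,\beta)$ with $\gamma=\max(\alpha,\beta)\ge1$, and let $\Delta<\infty$. A fully mixed assignment exists if $m\ge C(1+\Delta/\lambda)r^{2\gamma}$. None exists if $m<cr^{2\gamma}$. The positive constants depend only on $\alpha$ and $\beta$.

3. Let $f$ be as in part 1, let $z$ be uniform on $(0,1]$, and let $m\ge Cr^2\log(2r)$. Every optimal assignment has a mixed set of mass at least $1-e^{-cm/r^2}$. No assignment has one of mass greater than $1-e^{-Cm/r^2}$. The positive constants depend only on $\Lambda$ and $\lambda$.

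The proof is in Appendix A.5. A count of equations would suggest that about $r$ workers suffice. The true order is larger because polynomials of degree $r$ can single out the workers within distance $r^{-2}$ of either end of the ability scale. Under full mixing, every team must carry a comparable share of them. Thinner tails therefore require larger teams.

## 6 Conclusion

In sufficiently large teams, exact equalization of losses requires neither a single index of team quality nor monotone densities. We give an explicit sufficient team size and show that it has the right order for the step technology. Optimal sorting below this threshold remains open.

## Appendix A: Proofs

We use three standard facts.

* **Hahn–Banach.** If linear functionals satisfy $|L\phi|\le b\sum_j|L_j\phi|$ for all $\phi$, then $L=\sum_j\xi_jL_j$ with all $|\xi_j|\le b$.
* **Differential inclusions.** On a box, let the admissible velocities be nonempty, convex and uniformly bounded, with closed graph. From any interior point there is a Lipschitz path with admissible velocity almost everywhere, up to the time it reaches the boundary (Aubin and Cellina, 1984, Section 2.1).
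* **Selection.** A correspondence between compact metric spaces with closed graph and nonempty values has a Borel selection.

### A.1 Reserves

In A.1 and A.2, abilities lie in a compact subset of $\mathbb R^d$ that contains $[0,1]^d$. The space $V$ is finite-dimensional and contains the constants. Its elements are continuous, and are $C^1$ on the cube. Put $[\phi]=\sum_s\|\partial_s\phi\|$, and write $\operatorname{osc}_Q\phi=\sup_Q\phi-\inf_Q\phi$. The *intensity* of a list of random points is the sum of their laws.

**Definition 2.** A *reserve on $S$ with capacity $\Gamma$ and density $D$* consists of an integer $N\geq1$ and a linear functional $R$ on $V$ with the following property. For every linear $L$ with $|L\phi|\le\Gamma[\phi]$, there are random points $u_1,\dots,u_N$, with intensity at most $D\,\mathrm{Leb}|_S$, such that almost surely $\sum_j\phi(u_j)=R\phi+L\phi$ for all $\phi\in V$.

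**Lemma 1.** Divide the cube into $n^d$ equal closed cubes $Q$, called cells. Suppose

$$\sum_Q\operatorname{osc}_Q\partial_s\phi\le\tfrac14n^d\,\|\partial_s\phi\|\qquad\text{for all }\phi\in V\text{ and all }s.\tag{A.1}$$

Let $b\ge1$ be an integer, and let $S\subset[0,1]^d$ be a Borel set of volume at least $1-\frac12(25n/4)^{-d}$. Then there is a reserve on $S$ with capacity $bn^{d-1}/3$ and density $2b(25n/4)^d$.

*Proof.* By (A.1), any points $u_Q\in Q$ satisfy

$$\sum_Q|\partial_s\phi(u_Q)|\ge\tfrac34n^d\|\partial_s\phi\|.\tag{A.2}$$

Let $o_Q$ be the center of $Q$, and put $R_0\phi=2\sum_Q\phi(o_Q)$. Suppose first that $|L\phi|\le\frac13n^{d-1}[\phi]$.

*Step 1: reaching the totals.* By (A.2), any points $u_Q\in Q$ satisfy

$$\tfrac12|L\phi|\le\frac2{9n}\sum_{Q,s}|\partial_s\phi(u_Q)|.$$

By Hahn–Banach there are velocities $\dot u_Q$, with all coordinates at most $2/(9n)$ in absolute value, such that $2\sum_Q\nabla\phi(u_Q)\cdot\dot u_Q=L\phi$ for all $\phi\in V$. These velocities form convex sets with closed graph. Follow a solution for one unit of time, starting from the centers. No point reaches the boundary of its cell, and at the end $2\sum_Q\phi(u_Q)=R_0\phi+L\phi$.

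*Step 2: spreading.* Place a second point $v_Q$ at each $u_Q$. For $s=1,\dots,d$ in turn, move only the $s$-th coordinates, with velocities

$$\dot u_{Q,s}=\frac1n,\qquad \dot v_{Q,s}=\frac{-1+\xi_Q}{n}.$$

Here $|\xi_Q|\le\frac13$ and

$$\sum_Q\xi_Q\,\partial_s\phi(v_Q)=\sum_Q\big(\partial_s\phi(v_Q)-\partial_s\phi(u_Q)\big)\qquad\text{for all }\phi\in V.\tag{A.3}$$

Such $\xi_Q$ exist while all points are in their cells. Indeed, by (A.1) and (A.2), the right side of (A.3) is at most $\frac13\sum_Q|\partial_s\phi(v_Q)|$ in absolute value. Equation (A.3) keeps $\sum_Q\big(\phi(u_Q)+\phi(v_Q)\big)$ constant.

Solve this inclusion forward and backward for times in $[-\frac15,\frac15]$. Each coordinate stays within

$$\frac2{9n}+\frac4{15n}=\frac{22}{45n}<\frac1{2n}$$

of the center, so a solution exists on the whole interval. Choose it measurably in the starting configuration, and stop it at an independent uniform time.

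Conditional on the earlier rounds, $u_{Q,s}$ has density at most $5n/2$. The coordinate $v_{Q,s}$ moves monotonically with speed at least $2/(3n)$, so its conditional density is at most $15n/4$. Later rounds leave these coordinates unchanged. Each cell contains one pair, so the intensity has density at most

$$(5n/2)^d+(15n/4)^d\le(25n/4)^d.$$

*Step 3: restricting to $S$.* The probability that some point lies outside $S$ is at most $\frac12$. Conditioning on the complementary event preserves the totals and at most doubles the intensity.

For capacity $bn^{d-1}/3$, combine $b$ such lists, each built for $L/b$. Then $R=bR_0$ and $N=2bn^d$. ∎

### A.2 Market Clearing

**Lemma 2.** Let $F_1,\dots,F_m$ be distributions and let $L_z$ be a demand of size $T$. Suppose that:

1. Every measure $\nu\le\sum_iF_i$ of integer mass is a sum of probability measures $\nu_j$ with $\sum_j\operatorname{osc}_{\operatorname{supp}\nu_j}\phi\le B[\phi]$ for all $\phi\in V$.
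2. There is a reserve on $S$ with capacity at least $B+T$ and density $D$.
3. $F_i\ge c_i\,\mathrm{Leb}|_S$, where $c_i\ge0$ and $\kappa:=\sum_ic_i\ge D$.

Then some law with marginals $F_1,\dots,F_m,G$ satisfies (6) almost surely.

*Proof.* We may label a firm by $L_z$, which lies in a compact set. Its productivity can afterwards be drawn conditionally on the label.

Consider all laws that satisfy (6) and have the correct firm marginal. Their tuples of worker marginals form a convex and weakly compact set. We must show that it contains $(F_1,\dots,F_m)$. By separation, it suffices to find, for any continuous $g_1,\dots,g_m$, one such law with

$$\mathbb E\sum_ig_i(a_i)\le\sum_i\int g_i\,dF_i.\tag{A.4}$$

*Setting workers aside.* Put $p_i=Nc_i/\kappa$. Let $\Sigma$ be the set of tuples of measures $(\sigma_1,\dots,\sigma_m)$ such that

$$0\le\sigma_i\le c_i\,\mathrm{Leb}|_S,\qquad \sigma_i\text{ has mass }p_i,\qquad \sum_i\int\phi\,d\sigma_i=R\phi\ \text{ for all }\phi\in V.$$

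This set is weakly compact. It is nonempty, since we can take $\sigma_i$ to be $p_i/N$ times the intensity of the reserve for $L=0$. In particular $p_i\le1$. Choose $\sigma\in\Sigma$ to maximize $\sum_i\int g_i\,d\sigma_i$.

*Hiring from strata.* The measure $\nu=\sum_i(F_i-\sigma_i)$ has mass $m-N$. Split it into $\nu_1,\dots,\nu_{m-N}$ as in condition 1, and let $h_i=d(F_i-\sigma_i)/d\nu$. Define an $m\times m$ matrix by $P_{ij}=\int h_i\,d\nu_j$ for $j\le m-N$, and $P_{ij}=p_i/N$ for the other columns.

This matrix is doubly stochastic. By Birkhoff's theorem, there is a random permutation that sends $i$ to $j$ with probability $P_{ij}$. If $i$ is sent to $j\le m-N$, call position $i$ regular and draw $a_i$ from $h_i\nu_j/P_{ij}$. Then $\mathbb P(i\text{ regular},\,a_i\in\cdot)=F_i-\sigma_i$. The error

$$E\phi=\sum_{i\text{ regular}}\phi(a_i)-\int\phi\,d\nu$$

has mean zero. It satisfies $|E\phi|\le B[\phi]$, because exactly one worker comes from the support of each $\nu_j$.

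*Hiring the reserve.* Draw the firm independently, and then draw the reserve for $L=L_z-E$. The conditions in Definition 2 are closed in $L$ and in the law of the points, so this can be done measurably. Put the $N$ points in the remaining positions in uniformly random order. The team total is

$$\int\phi\,d\nu+E\phi+R\phi+L_z\phi-E\phi=\sum_i\int\phi\,dF_i+L_z\phi,$$

which is (6).

*Comparing costs.* Let $\sigma_i'=\mathbb P(i\text{ not regular},\,a_i\in\cdot)$. This measure has mass $p_i$, and

$$\sigma_i'\le p_i\frac DN\,\mathrm{Leb}|_S\le c_i\,\mathrm{Leb}|_S.$$

Since $L_z-E$ has mean zero, $\sum_i\int\phi\,d\sigma_i'=R\phi$. Hence $\sigma'\in\Sigma$. The law of $a_i$ is $F_i-\sigma_i+\sigma_i'$, so the choice of $\sigma$ gives (A.4). ∎

### A.3 Theorem 1

Take $d=1$ and $n=\lceil4K\rceil\le5K$. Then $\sum_Q\operatorname{osc}_Q\phi'\le\int_0^1|\phi''|\le\frac n4[\phi]$, which is (A.1). The set $S$ is large enough for Lemma 1, because $1/(64K)\le2/(25n)$. With $b=\lceil3(B+T)\rceil\le4(B+T)$, the lemma gives a reserve with capacity at least $B+T$ and density at most $250K(B+T)$.

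Cut any measure of integer mass on $[0,\bar a]$ into consecutive unit masses, splitting atoms if needed. Their supports lie in intervals with disjoint interiors. The oscillations of $\phi$ on them therefore sum to at most $\int_0^{\bar a}|\phi'|\le B[\phi]$. Lemma 2 now gives (6).

For the last claim, let $S=\{a\in[0,1]:f(a)\ge64K\tau\}$. Its complement in $[0,1]$ has length less than $1/(64K)$. Otherwise it would contain a set of that length with mass below $\tau$. With $c_i=64K\tau$ we have $\sum_ic_i\ge256K(B+T)$, so (5) holds. ∎

### A.4 Theorem 2

Let $\pi$ be optimal. A random permutation of positions changes neither losses nor the set of ordinary teams. We may therefore assume that $\pi$ is symmetric in workers.

By (7), $\eta<\tau\le1$, so the ordinary teams have mass $q\ge1-\eta>0$. Let $\pi'$ be their conditional law, with marginals $F',\dots,F',G'$. The measure $F-qF'$ is nonnegative and has mass at most $\eta$. Thus $F'$ has a density, and $F'(H)\ge F(H)-\eta$ for every $H$. Its thickness is at least $\tau-\eta$.

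Define

$$L_z\Big(\xi_0+\sum_{k\ge1}\xi_k\phi_k\Big)=\Big(\log z-\int\log z\,dG'\Big)\sum_{k\ge1}\xi_k.$$

This is a demand of size $M\Delta$ under $G'$. By (7) and Theorem 1, some law $\pi''$ with the same marginals as $\pi'$ satisfies (3) for $F'$ and $G'$. It attains all $r$ bounds (2) for these marginals.

The assignment $\pi-q\pi'+q\pi''$ is feasible. Since $\pi$ is optimal and every $\rho_k$ is positive, $\pi'$ must attain all $r$ bounds too. Equality in Jensen's inequality makes each $\ell_k$ constant under $\pi'$.

If $\eta=0$, almost all teams are ordinary. Conversely, any fully mixed assignment then attains (2) and is optimal. ∎

### A.5 Theorem 3

**Sufficiency.** The space $V$ consists of the polynomials of degree at most $r$. The $L^1$ Markov inequality (Hille, Szegő and Tamarkin, 1937) states that these satisfy $\int_0^1|h'|\le C_0r^2\int_0^1|h|$, with an absolute constant $C_0\ge1$. We may take $K=C_0r^2$ and $B=1$. We may take $M=1/\lambda$, because $\phi=\sum_k\xi_k\phi_k$ satisfies $\phi(1)-\phi(0)=\lambda\sum_k\xi_k$.

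In part 1, $\tau\ge c_1/r^2$ with $c_1=1/(64C_0\Lambda)$. In part 2, a set of length $\varepsilon$ has at least half its length in $[\varepsilon/4,1-\varepsilon/4]$, where $f\ge c\varepsilon^{\gamma-1}$. Hence $\tau\ge cr^{-2\gamma}$. Theorem 2 with $\eta=0$ gives both existence claims.

In part 3, put $T=c_1m/(16r^2)$ and $[\underline z,\bar z]=[e^{-\lambda T},1]$. The assumption on $m$ ensures that $T\ge1$ and $\eta=e^{-\lambda T}\le c_1/(2r^2)$. Then $m(\tau-\eta)\ge8T\ge4(1+T)$, and Theorem 2 applies.

**Necessity.** Put $t(z)=\big(\log z-\int\log z\,dG\big)/\lambda$. By (3), a fully mixed assignment satisfies

$$\sum_i\phi(a_i)=m\int\phi\,dF+t(z)\big(\phi(1)-\phi(0)\big)\qquad\text{for all }\phi\in V.\tag{A.5}$$

Suppose $F([0,u])\le C_1u^\alpha$ for all $u$. Fix an integer $q>\alpha+1$, and assume $r\ge2q$. Put $n=\lfloor r/q\rfloor\ge2$ and

$$\psi(a)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^{2q},\qquad a=\sin^2\theta.$$

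This is a polynomial in $a$ of degree $q(n-1)\le r-2$. It satisfies $\psi(0)=1$, $\psi(1)\le\frac12$, and $0\le\psi\le\min\{1,(n^2a)^{-q}\}$. Therefore

$$\int\max\{1,n^2a\}\,\psi\,dF\le\int_0^1F\big([0,n^{-2}u^{-1/(q-1)}]\big)\,du\le Cr^{-2\alpha}.\tag{A.6}$$

Apply (A.5) to $\psi$. Its left side is nonnegative, so almost surely

$$t(z)\le Cmr^{-2\alpha}.\tag{A.7}$$

Next apply (A.5) to $\chi=n^2a(1-a)\psi$, which is nonnegative and vanishes at both endpoints. This gives $\chi(a_1)\le m\int\chi\,dF$ almost surely. At $\theta=\pi/(2n)$ we have $\chi\ge\frac12(2/\pi)^{2q}$. If $F$ has full support, (A.6) yields

$$m\ge cr^{2\alpha}.\tag{A.8}$$

For $r<2q$, (A.8) is trivial, and (A.7) follows by applying (A.5) to $1-a$.

If $F([1-u,1])\le C_1u^\beta$, the reflection $a\mapsto1-a$ gives $t(z)\ge-Cmr^{-2\beta}$. Under full support it also gives $m\ge cr^{2\beta}$. This proves part 2. Taking $\alpha=\beta=1$ gives $\Delta/\lambda\le Cm/r^2$ and $1\le Cm/r^2$, which proves part 1.

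For part 3, take a mixed set of mass at least $\frac12$. Condition on it and symmetrize the positions. Its worker density is at most $2\Lambda$. Its firm distribution satisfies $G'\le2G$, so $\int\log z\,dG'\ge-2$. The reflected form of (A.7) shows that almost all its firms have

$$\log z\ge-2-C\lambda m/r^2.$$

The firms below this level have mass $\exp(-2-C\lambda m/r^2)$. Since $m\ge r^2$, this proves the claim after enlarging the constant. ∎

### A.6 Proposition 1

Let $r=\lfloor c\sqrt m\rfloor$, with $c$ small in terms of $\Lambda$. We may assume $r\ge1$. For each $z$, apply Theorem 1 to $F_z$, with $T=0$ and polynomials of degree at most $r$. It gives a law of teams with marginals $F_z$ in which almost every team has the first $r$ moments of $F_z$. These conditions are closed, so the laws can be chosen measurably in $z$. Integrating over $G$ gives an assignment.

By Bernstein's approximation theorem, every admissible $h$ is within $C\delta^r$ of a polynomial of degree $r$ on $[0,1]$, for a fixed $\delta<1$. This proves the upper bound.

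For the lower bound, let $F$ be uniform, let $F_z=F$, and put

$$Y(\mu)=\sum_{k\ge1}2^{-k}\Big(1-\exp\Big(-\int a^k\,d\mu\Big)\Big).$$

This technology is submodular. It is analytic, with the disc of radius $3/2$ as the neighborhood. Under any assignment the errors $e_k=\int a^k\,d(\mu-F)$ have mean zero. Strong convexity of $e^{-u}$ on $[0,1]$ gives

$$Y(F)-\mathbb E\,Y(\mu)\ge\frac1{2e}\sum_k2^{-k}\,\mathbb E\,e_k^2.$$

Take $\psi$ from A.5 with $q=3$ and $r=\lceil C\sqrt m\rceil$, where $C$ is so large that $\int\psi\,dF\le1/(4m)$. Markov's inequality $|\psi'|\le2r^2$ shows that $\psi\ge\frac12$ on $[0,1/(4r^2)]$. The first worker lies in this interval with probability $1/(4r^2)$. On that event, $\int\psi\,d(\mu-F)\ge1/(4m)$.

A polynomial of degree at most $r$ that is bounded by one on $[0,1]$ has coefficients of total absolute value at most $C_2^r$, for an absolute constant $C_2$. On the same event, therefore, $\max_{k\le r}|e_k|\ge C_2^{-r}/(4m)$. The shortfall is at least $e^{-C'\sqrt m}$. ∎

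### A.7 Proposition 2

On an interval $I$ of length $1/n$, we have $\sup_I|h|\le\int_I(n|h|+|h'|)$. Join two points of a cell by moves parallel to the axes. For a move in direction $s$, apply this inequality to $\partial_s\phi$ in each of the other $d-1$ variables. Summing over cells and using the assumptions on $V$ gives, for every $n$,

$$\sum_Q\operatorname{osc}_Q\phi\le(n+K)^{d-1}[\phi]\qquad\text{for all }\phi\in V.\tag{A.9}$$

Since $[\partial_s\phi]\le dK\|\partial_s\phi\|$, condition (A.1) holds with $n=\lceil d\,2^{d+1}K\rceil$.

To form strata, use a second grid with $n'=\lceil m^{1/d}\rceil\ge K$ cells per side. Order its cells so that consecutive ones share a face. Given $\nu\le mF$ of integer mass, lay the masses of the cells end to end in this order and cut at the integers. Each stratum lies in a connected chain of cells. Each cell has mass at most $\Lambda$, so it belongs to at most $\Lambda+2$ chains. By (A.9), condition 1 of Lemma 2 holds with $B=(\Lambda+2)(2n')^{d-1}$.

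Apply Lemma 1 with $S=[0,1]^d$ and $b=\lceil3B/n^{d-1}\rceil$. The reserve has capacity at least $B$ and density

$$D\le C'(d,\Lambda)\big(m^{1-1/d}K+K^d\big).$$

This is at most $m/\Lambda$ once $m\ge C(d,\Lambda)K^d$. Lemma 2, with $T=0$ and $c_i=1/\Lambda$, gives the assignment.

For polynomials, the $L^1$ Markov inequality in each variable gives $K=C_0r^2$. Conversely, for $r\ge6$ take $\phi(a)=\prod_s\psi(a_s)$ with $q=3$. This function is nonnegative, equals one at the origin, and has $\int\phi\,dF\le Cr^{-2d}$ by (A.6). Workers arbitrarily close to the origin must be employed, so $m\int\phi\,dF\ge1$. Hence $m\ge cr^{2d}$. For $r<6$ this bound is trivial. ∎
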